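# Two Sharp Time-Step Thresholds for Exact Iterative Markovian Fitting on Categorical Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-time Iterative Markovian Fitting (D-IMF) converges to the Schrödinger Bridge on $\mathbb S^D$ with any number $N\ge1$ of intermediate times. We determine how many are needed to converge nearly as fast as on the best time grid, however fine. We consider exact projections and the uniform reference process, with the alphabet size and total noise fixed. There are two different thresholds. First, consider problems that some grid solves to a given accuracy despite inverse-polynomial errors in each iteration. A cosine grid with $N\asymp\sqrt{D/\log D}$ solves all of them in polynomially many iterations. No grid does so with $o(\sqrt{D/\log D})$ points, and the uniform grid needs $N\asymp D/\log D$. Second, preserving the asymptotic linear rate up to polynomial factors is possible with $N\asymp D/\log D$, and no grid does it with $o(D/\log D)$ points. This last lower bound uses at least three categories and marginals without full support. Both thresholds follow from matching exponential bounds for individual grids.

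## 1. Introduction

Iterative Markovian Fitting (Peluchetti, 2023; Shi et al., 2023) computes a Schrödinger Bridge (SB) by alternating two projections of stochastic processes. Its discrete-time version, D-IMF (Gushchin et al., 2024), uses only $N$ intermediate times. Ksenofontov & Korotin (2025) extended D-IMF to categorical data and built the CSBM algorithm on it.

Their theorem shows that the limit is the exact SB for every $N\ge1$. Earlier work on such data required continuous time (Kim et al., 2024). They also point out that the speed of convergence depends on $N$, and they study this numerically for $D=1$.

We ask how far their convergence theorem can be made quantitative: **which time grids are as good as all other grids, up to polynomial factors in the dimension?** For the uniform reference process, our **contributions** are as follows.

- **Accuracy.** We compare a fixed grid with any grid that tolerates small errors in each iteration. The worst-case slowdown is $\exp\Theta(D\delta^2)$, up to polynomial factors, where $\delta$ is the mesh in the variable $\arcsin\sqrt t$ (Theorems 3.1 and 3.3). Hence about $\sqrt D$ fixed time points suffice for all such problems at once.
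- **Rate.** For the asymptotic linear rate, the worst-case slowdown is $\exp\Theta(D\Delta)$, up to polynomial factors, where $\Delta$ is the ordinary mesh (Theorems 3.4 and 3.5). The lower bound assumes $S\ge3$ and uses marginals without full support. It holds on problems where one well-placed time gives an inverse-polynomial rate.

The upper bounds assume $\Delta\le1/2$.

**Notations.** Let $\mathbb S=\{0,\dots,S-1\}$ with $S\ge2$, and $\mathcal X=\mathbb S^D$. We write $\mathbf 0,\mathbf 1$ for constant words, $\mathsf e_x$ for the point mass at $x$, and $[\,\cdot\,]$ for an indicator. The set of couplings of $p_0$ and $p_1$ is $\Pi(p_0,p_1)$. The endpoints of a path are $x,y$, and $z$ is an intermediate state. Positive constants $c,C$ may change between lines. They depend only on $S$ and on the noise level $\lambda$ defined below, as do the constants in $\asymp$ and $\Theta$.

## 2. Background and Related Works

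We fix the SB problem (§2.1), recall D-IMF (§2.2), and review what is known about its speed (§2.3). We then define the quantities to be bounded (§2.4).

### 2.1 The Reference Process and Time Grids

Fix $\lambda>0$ and set $u(t)=(e^{\lambda t}-1)/S$. The coordinates of the *uniform reference process* are independent, with transition kernel
$$K_t(x,y)=e^{-\lambda t}\big([x=y]+u(t)\big).$$
Put $u=u(t)$, $v=u(1-t)$ and $k=u(1)=u+v+Suv$. The bridge of one coordinate at time $t$ has the law
$$b_t(z|x,y)=\frac{([z=x]+u)\,([z=y]+v)}{[x=y]+k}.\tag{1}$$
We also write $K_t$ and $b_t$ for the products over coordinates.

A *grid* $\tau$ is a set of $N\ge1$ times $t_1<\dots<t_N$ in $(0,1)$, and we put $t_0=0$, $t_{N+1}=1$. With $\theta(t)=\arcsin\sqrt t$, its *mesh* and *angular mesh* are
$$\Delta(\tau)=\max_{1\le n\le N+1}(t_n-t_{n-1}),\qquad \delta(\tau)=\max_{1\le n\le N+1}\big(\theta(t_n)-\theta(t_{n-1})\big).$$
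On the *uniform grid* $t_n=n/(N+1)$, the reference is the process $q^{\rm unif}$ of Ksenofontov & Korotin (2025), with $\alpha=(1-1/S)(1-e^{-\lambda/(N+1)})$. The *cosine grid* is $t_n=\sin^2\frac{\pi n}{2(N+1)}$.

The static SB $\pi^*$ minimizes $\mathrm{KL}(\pi\|p_0K_1)$ over $\Pi(p_0,p_1)$, where $p_0K_1$ denotes the joint law $p_0(x)K_1(x,y)$. On $\operatorname{supp}p_0\times\operatorname{supp}p_1$ it has the form
$$\pi^*(x,y)=\varphi(x)K_1(x,y)\psi(y),\qquad \varphi,\psi>0\tag{2}$$
(Sinkhorn, 1967; Léonard, 2014). Since $\lambda$ is fixed, $\pi^*$ is the same for all grids.

### 2.2 The D-IMF Procedure

Given $\pi\in\Pi(p_0,p_1)$, let $q$ be the *reciprocal process* on $\tau$. It draws the endpoints from $\pi$ and joins them by a reference bridge. Its *Markovian projection* $\bar q$ is the Markov chain with the same laws of consecutive pairs. Let $\Phi_\tau\pi$ be the endpoint law of $\bar q$. D-IMF is the iteration
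$$\pi_{l+1}=\Phi_\tau\pi_l.$$
By (2), the reciprocal process $q^*$ of $\pi^*$ is Markov, so $\Phi_\tau\pi^*=\pi^*$. The *progress* of one iteration is
$$G_\tau(\pi)=\mathrm{KL}(\pi\|\pi^*)-\mathrm{KL}(\Phi_\tau\pi\|\pi^*)\ge0.$$

### 2.3 Convergence Rates and Time Schedules

The closest quantitative result is due to Sokolov & Korotin (2025). For positive marginals on a finite space, they prove geometric convergence with factor $1-m^3/4$. Here $m=\varepsilon_q^{N+2}\min p_0\min p_1$, and $\varepsilon_q$ is the smallest probability of a bridge path. This guarantee is exponentially weak in $D$ and worsens as $N$ grows, so it does not show what additional times gain. Gentiloni Silveri et al. (2025) prove rates for continuous-time IMF in Euclidean space, assuming strong or weak log-concavity and a long horizon.

The cosine schedule goes back to Nichol & Dhariwal (2021). Zhang & Syed (2025) showed that it is optimal for masked diffusion in the Fisher–Rao metric, and our $\theta$ is the same change of variable. Step counts for discrete diffusion samplers are studied by Dmitriev et al. (2026) and Wainwright (2026). Those works bound a discretization error. Exact D-IMF has no such error, and the grid affects only the speed of the outer iteration.

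### 2.4 Object of Study

We use two notions of speed. The first reflects the fact that projections are learned only approximately.

> A grid $\sigma$ is **$(\varepsilon,\xi)$-stable** for $(p_0,p_1)$, where $\varepsilon>0$ and $0<\xi\le1$, if every sequence of couplings with $\mathrm{TV}(\pi_{l+1},\Phi_\sigma\pi_l)\le\xi$ has a term with $\mathrm{KL}(\pi_l\|\pi^*)<\varepsilon$.

This definition limits neither the size of $\sigma$ nor the number of iterations it takes. The second notion is the usual local rate.

> If both marginals have at least two atoms, the **gap** $\gamma_\tau\in[0,1]$ is defined by
> $$(1-\gamma_\tau)^2=\limsup_{\pi\to\pi^*}\frac{\mathrm{KL}(\Phi_\tau\pi\|\pi^*)}{\mathrm{KL}(\pi\|\pi^*)},\qquad\pi\in\Pi(p_0,p_1).$$

| | Accuracy | Rate |
|---|---|---|
| Worst-case slowdown of a grid | $\exp\Theta(D\delta^2)$ | $\exp\Theta(D\Delta)$ |
| Threshold for $N$, uniform grid | $D/\log D$ | $D/\log D$ |
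| Threshold for $N$, cosine grid | $\sqrt{D/\log D}$ | $D/\log D$ |
| Threshold for $N$, best grid | $\sqrt{D/\log D}$ | $D/\log D$ |

*Table 1. Summary of the results for $\Delta\le1/2$. Slowdowns are up to polynomial factors in $D$, $N$ and $1/\xi$. The lower bounds in the last column assume $S\ge3$. Corollary 3.6 defines the thresholds.*

## 3. The Price of a Time Grid

We treat accuracy in §3.1 and the rate in §3.2, and derive the thresholds in §3.3. The proofs are in Appendix B.

### 3.1 Reaching a Given Accuracy

Our first theorem says that if any grid can move a coupling noticeably, then a fixed grid of small angular mesh makes progress from that coupling.

> **Theorem 3.1 (Upper bound for accuracy).** Let $\tau$ be a grid with $\Delta(\tau)\le1/2$, and put $\delta=\delta(\tau)$. For all marginals, all grids $\sigma$ and all $\pi\in\Pi(p_0,p_1)$,
> $$\mathrm{TV}(\pi,\Phi_\sigma\pi)^6\le C D^6e^{CD\delta^2}\,G_\tau(\pi).\tag{3}$$
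> If some grid is $(\varepsilon,\xi)$-stable, then D-IMF on $\tau$ reaches $\mathrm{KL}(\pi_l\|\pi^*)<\varepsilon$ from any initial coupling within $CD^7\xi^{-6}e^{CD\delta^2}$ iterations.

The main difficulty is to obtain the square of the mesh in the exponent. A pointwise comparison of the bridge laws at times $s$ and $t$ costs $e^{CD|t-s|}$. A typical likelihood ratio is much smaller, but a general change of measure destroys conditional independence. The next proposition overcomes this.

Let $(X,Y,Z_t)$ have the law $q_t(x,y,z)=\pi(x,y)b_t(z|x,y)$. Let $\bar q_t$ be the version in which $X$ and $Y$ are conditionally independent given $Z_t$. Put
$$d_t(\pi)=\mathrm{TV}(q_t,\bar q_t),\qquad I_t(\pi)=\mathrm{KL}(q_t\|\bar q_t)=I(X;Y|Z_t).$$

**Proposition 3.2 (Transfer of conditional dependence).** *For every $\pi$ and all $s,t\in(0,1)$,*
$$d_t(\pi)^6\le32\,I_s(\pi)\,\max_{x,y}\sum_z\frac{b_t(z|x,y)^3}{b_s(z|x,y)^2}.$$

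The proof draws two endpoint pairs given $Z_t$ and exchanges their targets. The likelihood ratio between two times is invariant under this exchange. The same invariance underlies the cut-and-paste lemma of communication complexity (Bar-Yossef et al., 2004).

The exponent in Theorem 3.1 has the right order for each individual grid.

> **Theorem 3.3 (Lower bound for accuracy).** There are constants $c_1,C_1>0$ with the following property. Let $\tau$ be a grid with $N$ points and angular mesh $\delta$. Let $0<\varepsilon\le1/2$, assume $D\delta^2\ge C_1\log(D/\varepsilon)$, and put $\eta=e^{-c_1D\delta^2}$. Then there are marginals with full support and a time $t_*$ such that:
>
> 1. The one-point grid $\{t_*\}$ is $(\varepsilon,c(\varepsilon/D)^4)$-stable. From any coupling, its iterates satisfy $\mathrm{TV}(\pi_l,\pi^*)\le8/l+40\sqrt\eta$.
> 2. On $\tau$, starting from the independent coupling, $\mathrm{TV}(\pi_l,\pi^*)\ge1/5$ for all $l\le e^{c_1D\delta^2}/(1000N)$.

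### 3.2 The Asymptotic Rate

The gap also detects perturbations carried by sets of very small mass. For these, the pointwise comparison of bridges is the best possible.

> **Theorem 3.4 (Upper bound for the rate).** If $\Delta(\tau)\le1/2$, then for all marginals with at least two atoms each and all grids $\sigma$,
> $$\gamma_\sigma\le CD\,e^{CD\Delta(\tau)}\,\gamma_\tau.$$

> **Theorem 3.5 (Lower bound for the rate).** Let $S\ge3$ and $D\ge2$, and let $\tau$ be a grid with $\Delta(\tau)\ge1/D$. There are marginals, without full support, and a time $t_*$ such that
> $$\gamma_{\{t_*\}}\ge cD^{-9},\qquad\gamma_\tau\le CD^4e^{-cD\Delta(\tau)}.$$

### 3.3 The Two Thresholds

Consider grids $\tau_D$, $D\ge2$, with mesh at most $1/2$ and polynomially many points.

- They *preserve accuracy* if for every $a>0$ there is $b$ with the following property. Whenever some grid is $(\varepsilon,D^{-a})$-stable for marginals on $\mathbb S^D$, D-IMF on $\tau_D$ reaches $\mathrm{KL}<\varepsilon$ from every coupling within $D^b$ iterations.
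- They *preserve the rate* if for every $a>0$ there is $b$ such that, for all marginals, $\sup_\sigma\gamma_\sigma\ge D^{-a}$ implies $\gamma_{\tau_D}\ge D^{-b}$.

**Corollary 3.6.** *The grids preserve accuracy if and only if $D\,\delta(\tau_D)^2=O(\log D)$. For $S\ge3$, they preserve the rate if and only if $D\,\Delta(\tau_D)=O(\log D)$. This gives the thresholds in Table 1.*

For accuracy, the cosine grid therefore needs about the square root of the number of steps required by the uniform grid. Using it amounts to replacing the constant $\alpha$ by
$$\alpha_n=(1-1/S)\big(1-e^{-\lambda(t_n-t_{n-1})}\big).$$
This leaves the SB unchanged.

## 4. Illustrations of the Hard Instances

This section describes the two constructions informally.

### 4.1 A Crossing Between Grid Points

For Theorem 3.3, the source is essentially $\mathbf 0$ or $\mathbf 1$, with equal probabilities. The target is essentially $\mathbf 1$ or a word with i.i.d. letters. The SB sends $\mathbf 1$ to $\mathbf 1$, and $\mathbf 0$ to the random word.

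We choose the letter distribution so that the two wrongly matched bridges have exactly the same law at $t_*$. A Markovian projection at $t_*$ exchanges their endpoints. Before $t_*$, the number of ones reveals the source, and after $t_*$ it reveals the type of the target. A grid that avoids $t_*$ therefore retains the wrong matching.

Rewiring at crossings is familiar from rectified flow (Liu et al., 2023), and disconnected supports are known to obstruct it (Hertrich et al., 2025). Here we need a crossing at a prescribed time, with bounds that remain sharp near $t=0$ and $t=1$.

### 4.2 A Code That Hides a Product Distribution

In the crossing example, the number of ones fluctuates by about $\sqrt D$. This produces a quadratic exponent. Theorem 3.5 needs a sharper transition.

We mix a product distribution with a weighted random code. At time $t_*$, the noisy codewords just hide a noticeable fraction of the product component. At earlier times, that fraction is at most $e^{-cD(t_*-t)}$, up to a polynomial factor. A code alone would create other slow directions, so we connect every codeword to a common word by a path. This costs only a polynomial factor.

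We place this construction in the source on half of the coordinates, and its time reversal in the target on the other half. Both endpoints are then ambiguous only very near $t_*$.

## Impact Statement

This work is theoretical. It concerns the cost of an existing method and introduces no new model or data.

## Appendix A. Limitations

The results concern exact D-IMF with the uniform reference. They do not cover the Gaussian-like reference, or the additional error caused by the factorized transitions of CSBM. The constants depend on $S$ and $\lambda$, and the polynomial factors are not optimized.

Theorem 3.1 compares $\tau$ with grids that converge despite small errors. It makes no claim for a problem on which a fine grid converges quickly only with superpolynomially accurate projections. We do not prove Theorem 3.5 for $S=2$ or for marginals with full support.

## Appendix B. Proofs

We repeatedly use $u\asymp t$, $v\asymp1-t$ and $|u(t)-u(s)|\asymp|t-s|$.

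### B.1 Auxiliary Lemmas

**Lemma B.1.** *Let $\pi\in\Pi(p_0,p_1)$, with processes $q,\bar q$ on $\tau$. For every $t\in\tau$,*
$$G_\tau(\pi)\ge\mathrm{KL}(q\|\bar q)\ge I_t(\pi).$$
*Moreover, $\mathrm{KL}(\pi\|\pi^*)\le CD\sqrt{\mathrm{TV}(\pi,\pi^*)}$.*

*Proof.* The function $\log(\bar q/q^*)$ is a sum of functions of consecutive pairs. It therefore has the same mean under $q$ and $\bar q$. This gives the standard identity
$$\mathrm{KL}(\pi\|\pi^*)=\mathrm{KL}(q\|q^*)=\mathrm{KL}(q\|\bar q)+\mathrm{KL}(\bar q\|q^*).$$
The last term is at least $\mathrm{KL}(\Phi_\tau\pi\|\pi^*)$, which proves the first inequality.

Under $\bar q$, the endpoints are conditionally independent given $Z_t$. Among all laws with this property, $\bar q_t$ minimizes $\mathrm{KL}(q_t\|\cdot)$. Data processing now gives the second inequality.

Finally, by (2) and the equality of marginals,
$$\mathrm{KL}(\pi\|\pi^*)=H(\pi^*)-H(\pi)-\textstyle\sum(\pi-\pi^*)\log K_1.$$
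Put $e=\mathrm{TV}(\pi,\pi^*)$. Fano's inequality for a maximal coupling bounds the entropy difference by $2De\log S+2\sqrt e$. The last sum is at most $CDe$ in absolute value. ∎

**Lemma B.2.** *For every grid $\sigma$ and every $\pi$, the processes $q,\bar q$ on $\sigma$ satisfy*
$$\mathrm{TV}(q,\bar q)\le CD\max_{t\in\sigma}d_t(\pi),\qquad\mathrm{KL}(q\|\bar q)\le CD\max_{t\in\sigma}I_t(\pi).$$

*Proof.* Let $\mathcal D$ be TV or KL. Write $\mathcal D(U;V|W)$ for the divergence of the law of $(U,V,W)$ from its conditionally independent version.

Suppose $V'$ is drawn from a kernel given $(V,W)$, with fresh randomness. Suppose also that $V'=W$ with probability at least $1-p$ for every value of $(V,W)$. Then
$$\mathcal D(U;V'|W)\le p\,\mathcal D(U;V|W).\tag{4}$$
Indeed, the kernel is a mixture of the map $V'=W$, with weight $1-p$, and another kernel. The first component sends both laws to the same law. Joint convexity and data processing give (4). The case $p=1$ applies to any kernel.

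Denote the path by $X_0,\dots,X_{M+1}$, at times $t_0,\dots,t_{M+1}$. Let $F[a,b]$ be the divergence of the law of $X_{a:b}$ from its Markovian projection. For $a<n<b$,
$$F[a,b]\le F[a,n]+F[n,b]+\mathcal D(X_{a:n-1};X_{n+1:b}|X_n).$$
For KL, this is an equality by the chain rule. For TV, first make the two sides conditionally independent given $X_n$, then replace each side by its projection, and use the triangle inequality.

Choose $j\in\{1,\dots,M\}$ with $t_n\le1/2$ for $n<j$ and $t_n\ge1/2$ for $n>j$. Split first at $j$ and then move outwards, using $F[n,n+1]=0$. We obtain
$$\mathcal D(q,\bar q)\le\mathcal D(X_{<j};X_{>j}|X_j)+\sum_{n=1}^{j-1}\mathcal D(X_{<n};X_{n+1}|X_n)+\sum_{n=j+1}^{M}\mathcal D(X_{n-1};X_{>n}|X_n).$$
Given $(X_0,X_n,X_{M+1})$, the two parts of the path are independent reference bridges. By (4) with $p=1$, the first term is at most $\mathcal D(X_0;X_{M+1}|X_j)$.

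For $n<j$, the probability that $X_{n+1}=X_n$, given $X_n=z$ and $X_{M+1}=y$, is
$$\frac{K_{t_{n+1}-t_n}(z,z)\,K_{1-t_{n+1}}(z,y)}{K_{1-t_n}(z,y)}\ge1-CD(t_{n+1}-t_n).$$
To see this, note that for one coordinate the denominator is at least $c$, and $K_t$ is Lipschitz in $t$. By (4), the $n$-th term is at most $CD(t_{n+1}-t_n)\,\mathcal D(X_0;X_{M+1}|X_n)$. The terms with $n>j$ are symmetric, and the interval lengths sum to at most one. ∎

**Lemma B.3.** *Let $\Delta(\tau)\le1/2$. For every $t\in(0,1)$ there is $s\in\tau$ such that, for all $x,y\in\mathcal X$,*
$$b_t(\cdot|x,y)\le e^{CD\Delta(\tau)}b_s(\cdot|x,y),\qquad\sum_z\frac{b_t(z|x,y)^3}{b_s(z|x,y)^2}\le e^{CD\delta(\tau)^2}.$$

*Proof.* Take a grid interval containing $t$, and let $s$ be its endpoint closest to $1/2$. Up to time reversal, either (i) $t\le s\le1/2$, or (ii) $s\in[1/4,3/4]$. In both cases $s\in\tau$.

Both claims tensorize, so consider one coordinate. By (1), $b_s\ge cs(1-s)$ and $|b_t-b_s|\le C|t-s|$. In case (i),
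$$b_t/b_s\le u(1-t)/u(1-s)\le1+C|t-s|.$$
In case (ii), the bound $b_t/b_s\le1+C|t-s|$ follows from $b_s\ge c$. This proves the first claim.

Next, $|t-s|=\sin(\theta(t)+\theta(s))\sin|\theta(t)-\theta(s)|$ and $\sin2\theta(s)=2\sqrt{s(1-s)}$. In both cases this gives $(t-s)^2\le Cs(1-s)\delta(\tau)^2$.

Put $r=b_t/b_s-1$. Under $b_s$ we have $\mathbb Er=0$, $r\le C$ and $\mathbb Er^2\le C\delta(\tau)^2$. Hence $\mathbb E(1+r)^3\le1+C\delta(\tau)^2$. ∎

**Lemma B.4.** *Let $a>0$, and let $\omega:\mathbb S\to[a,\infty)$ satisfy $\sum\omega\le1+Sa$. Then $\omega(z)=g(z)+a\sum_yg(y)$ for some $g\ge0$.*

*Proof.* Take $g=\omega-a\sum\omega/(1+Sa)$. ∎

### B.2 Proofs of Proposition 3.2 and Theorem 3.1

*Proof of Proposition 3.2.* Define two probability laws on $(x,y,x',y',z)$:
$$\mu_t=\frac{q_t(x,y,z)\,q_t(x',y',z)}{q_t(z)},\qquad\mu_t^\sharp=\frac{q_t(x,y',z)\,q_t(x',y,z)}{q_t(z)}.$$
Put $e_t=\big(\sqrt{\mu_t}-\sqrt{\mu_t^\sharp}\big)^2$ and $h_t=\sum e_t$.

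The $(x,y,z)$-marginals of these laws are $q_t$ and $\bar q_t$. Total variation is at most the Euclidean distance between square roots, so
$$d_t^2\le h_t.\tag{5}$$
Let $\bar\mu_s$ be defined like $\mu_s$, with $\bar q_s$ in place of $q_s$. It is invariant under $y\leftrightarrow y'$, and $\mathrm{KL}(\mu_s\|\bar\mu_s)=2I_s$. The triangle inequality gives
$$h_s\le4\sum\big(\sqrt{\mu_s}-\sqrt{\bar\mu_s}\big)^2\le8I_s.\tag{6}$$

The ratio $R(x,y,z)=b_t(z|x,y)/b_s(z|x,y)$ is a function of $(x,z)$ times a function of $(z,y)$. Therefore
$$W=R(x,y,z)\,R(x',y',z)\,\frac{q_s(z)}{q_t(z)}$$
is invariant under $y\leftrightarrow y'$. It follows that $\mu_t=W\mu_s$, $\mu_t^\sharp=W\mu_s^\sharp$ and $e_t=We_s$. By Hölder's inequality,
$$h_t=\sum e_s^{1/3}\big(W^{1/2}e_t\big)^{2/3}\le h_s^{1/3}\Big(\sum W^{1/2}e_t\Big)^{2/3}.$$
Now use $e_t\le\mu_t+\mu_t^\sharp$, the invariance of $W$, and Cauchy–Schwarz twice:
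$$\sum W^{1/2}e_t\le2\,\mathbb E_{\mu_t}W^{1/2}\le2\big(\mathbb E_{q_t}R^2\big)^{1/2}\Big(\mathbb E_{q_t}\frac{q_s(z)}{q_t(z)}\Big)^{1/2}=2\big(\mathbb E_{q_t}R^2\big)^{1/2}.$$
Thus $h_t^3\le4h_s\,\mathbb E_{q_t}R^2$. Also $\mathbb E_{q_t}R^2\le\max_{x,y}\sum_zb_t^3/b_s^2$. Combining these bounds with (5) and (6) proves the claim. ∎

*Proof of Theorem 3.1.* By Lemma B.2, $\mathrm{TV}(\pi,\Phi_\sigma\pi)\le CD\max_{t\in\sigma}d_t(\pi)$. For each $t$, choose $s\in\tau$ by Lemma B.3. Proposition 3.2 and Lemma B.1 give
$$d_t(\pi)^6\le32e^{CD\delta^2}G_\tau(\pi).$$
This proves (3).

Suppose $\sigma$ is $(\varepsilon,\xi)$-stable and $\mathrm{KL}(\pi\|\pi^*)\ge\varepsilon$. Then $\mathrm{TV}(\pi,\Phi_\sigma\pi)>\xi$, since otherwise the constant sequence $\pi_l=\pi$ would contradict stability. By (3),
$$G_\tau(\pi)\ge c\,\xi^6D^{-6}e^{-CD\delta^2}.$$
The initial divergence is at most $CD$ by Lemma B.1, which gives the iteration bound. ∎

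### B.3 Proof of Theorem 3.3

**Lemma B.5.** *Let $t_*\in[1/2,1)$. There is a law $\beta$ on $\mathbb S$ such that the one-coordinate laws*
$$P_t^{i+}=b_t(\cdot|i,1),\qquad P_t^{i-}=\sum_y\beta(y)\,b_t(\cdot|i,y),\qquad i\in\{0,1\},$$
*satisfy $P_{t_*}^{0+}=P_{t_*}^{1-}$. Moreover, $\rho=1-\beta(1)\asymp1-t_*$. The functions $n_{i\pm}(t)=1-P_t^{i\pm}(1)$ have the following properties.*

*(a) Both $n_{0+}$ and $n_{1-}$ lie in $[n_{1+},n_{0-}]$.*

*(b) The difference $n_{0+}-n_{1-}$ has the sign of $t_*-t$, and $|\sqrt{n_{0+}}-\sqrt{n_{1-}}|\ge c|\theta(t)-\theta(t_*)|$.*

*(c) At $t_*$, both $\sqrt{n_{0+}}-\sqrt{n_{1+}}$ and $\sqrt{n_{0-}}-\sqrt{n_{0+}}$ are at least $c\sqrt{1-t_*}$.*

*Proof.* Let $u_*\ge v_*$ be the values of $u,v$ at $t_*$, and put
$$\omega(z)=\frac{([z=0]+u_*)([z=1]+v_*)}{[z=1]+u_*}.$$
Then $\omega(0)=v_*+v_*/u_*$ and $\omega(1)=v_*+(u_*-v_*)/(1+u_*)$. All other values equal $v_*$. Thus Lemma B.4 applies with $a=v_*$ and gives a function $g$.

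Set $\beta(y)=g(y)([y=1]+k)/k$. Formula (1) gives $P_{t_*}^{1-}=P_{t_*}^{0+}$. Summing this identity shows that $\beta$ is a probability law.

For general $t$, formula (1) gives
$$n_{0+}=\frac{v+(S-1)uv}{k},\qquad n_{1+}=\frac{(S-1)uv}{1+k},\qquad n_{1-}=(1-\rho)n_{1+}+\rho\,\frac{u+(S-1)uv}{k}.$$
Hence $n_{0+}-n_{1+}\ge v/k$ and $n_{1-}\ge n_{1+}$. For $y\ne1$ we have $b_t(1|0,y)\le uv/k\le b_t(1|1,y)$. It follows that
$$n_{0+}+\rho u/k\le n_{0-}\le n_{0+}+\rho,\qquad n_{0-}\ge n_{1-}.$$
This proves (a).

With $A=(S-1)/(1+k)$,
$$k(n_{0+}-n_{1-})=v-\rho u+(1-\rho)Auv.$$
This expression vanishes at $t_*$, so
$$\rho=\frac{v_*(1+Au_*)}{u_*(1+Av_*)}\asymp1-t_*,\qquad(1-\rho)A=\frac\rho{v_*}-\frac1{u_*}.$$
Substituting the second identity gives
$$k(n_{0+}-n_{1-})=\frac v{u_*}(u_*-u)+\frac{\rho u}{v_*}(v-v_*).$$
Both terms have the sign of $t_*-t$. Since $\rho\asymp v_*$ and $u+v\ge c$, their sum has absolute value at least $c|t-t_*|$.

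All four functions $n_{i\pm}$ are at most $C\big((1-t)+(1-t_*)\big)$. Therefore
$$|\sqrt{n_{0+}}-\sqrt{n_{1-}}|\ge c\,|\sqrt{1-t}-\sqrt{1-t_*}|=c\,|\cos\theta(t)-\cos\theta(t_*)|.$$
As $\theta(t_*)\ge\pi/4$, this proves (b).

At $t_*$, the differences $n_{0+}-n_{1+}$ and $n_{0-}-n_{0+}$ are at least $c(1-t_*)$. All the values are at most $C(1-t_*)$, which proves (c). ∎

*Proof of Theorem 3.3.*

**Step 1: the marginals.** Let $\theta(t_*)$ be the midpoint of a longest angular interval of $\tau$. By time reversal, assume $t_*\ge1/2$. Then $|\theta(t_n)-\theta(t_*)|\ge\delta/2$ for $0\le n\le N+1$, and $1-t_*\ge c\delta^2$.

Take $\beta$ from Lemma B.5. For large $C_1$ we have $\beta^{\otimes D}(\mathbf 1)\le1/2$. Define
$$\tilde p_0=\tfrac12\mathsf e_{\mathbf 0}+\tfrac12\mathsf e_{\mathbf 1},\qquad\tilde p_1=\tfrac12\mathsf e_{\mathbf 1}+\tfrac12\beta^{\otimes D}(\,\cdot\mid y\ne\mathbf 1).$$
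Let $p_i=(1-\zeta)\tilde p_i+\zeta\,\mathrm{Unif}(\mathcal X)$, where $\zeta=e^{-D}$. We will take $c_1\le1/3$, so that $\zeta\le\eta$.

Couple each endpoint maximally with its unperturbed version. This shows that every $\pi\in\Pi(p_0,p_1)$ is within $2\zeta$ in TV of some $\tilde\pi\in\Pi(\tilde p_0,\tilde p_1)$. We track the wrongly matched mass
$$w(\pi)=\pi(\mathbf 0,\mathbf 1).$$

Split $\tilde\pi$ into four cells $(i,\pm)$. Here $i$ is the source letter, and $+$ means $y=\mathbf 1$. Let $a_t^{i\pm}$ be the sub-probability law of $Z_t$ on a cell. Since $\tilde p_1(y)\le\beta^{\otimes D}(y)$ for $y\ne\mathbf 1$,
$$a_t^{i\pm}\le(P_t^{i\pm})^{\otimes D}\qquad\text{for every }\tilde\pi.\tag{7}$$

Let $\#z$ be the number of coordinates of $z$ different from $1$. Under the right side of (7), this count is binomial with parameter $n_{i\pm}(t)$.

For parameters $n<n'$, the likelihood-ratio test between the two binomials is a threshold test. The sum of its errors is at most their Hellinger affinity, hence at most $\exp(-D(\sqrt{n'}-\sqrt n)^2/2)$. Choose $c_1$ so that this is at most $\eta$ for the pair in Lemma B.5(b) at every $t\in\tau$, and for both pairs in Lemma B.5(c).

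**Step 2: one iteration on $\tau$.** For $1\le n\le N$, let $L_n$ indicate that $\#Z_{t_n}$ reaches the threshold between $n_{0+}(t_n)$ and $n_{1-}(t_n)$. Set $L_0=[x=\mathbf 0]$ and $L_{N+1}=[y\ne\mathbf 1]$.

Apply (7), Lemma B.5(a,b), and stochastic monotonicity of binomials. Under the reciprocal process $q$ of any $\pi$, we get
$$q(L_n\ne L_0)\le6\eta\quad(t_n<t_*),\qquad q(L_n\ne L_{N+1})\le6\eta\quad(t_n>t_*).$$
Here each of the four cells contributes at most $\eta$, and the perturbation contributes at most $2\zeta$.

Let $t_j<t_*<t_{j+1}$. For every $n\ne j$, the event $L_n\ne L_{n+1}$ has $q$-probability at most $12\eta$. It has the same probability under $\bar q$.

The event $\{L_j=1,L_{j+1}=0\}$ also has the same probability under $q$ and $\bar q$. This probability is within $12\eta$ of $w(\pi)$. By a union bound under $\bar q$, it is within $12N\eta$ of $w(\Phi_\tau\pi)$. Consequently,
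$$|w(\Phi_\tau\pi)-w(\pi)|\le24N\eta.\tag{8}$$

**Step 3: one iteration on $\{t_*\}$.** First consider $\tilde\pi$, and drop the time index. Put $\tilde w=w(\tilde\pi)$ and $\nu=(P^{0+})^{\otimes D}=(P^{1-})^{\otimes D}$. Then $a^{0+}=\tilde w\nu$, while $a^{1-}\le\nu$ has total mass $\tilde w$. With $a$ the sum of the four cell measures,
$$\tilde w-w(\Phi_{\{t_*\}}\tilde\pi)=\sum_z\frac{a^{0+}a^{1-}-a^{0-}a^{1+}}{a}.$$
The negative part is at most $\sum\min(a^{0-},a^{1+})\le2\eta$, by either threshold from Lemma B.5(c).

Let $\mathcal Z$ be the set of $z$ whose count lies between those two thresholds, and put $e=a^{0-}+a^{1+}$. Then $\nu(\mathcal Z^c)\le2\eta$ and $e(\mathcal Z)\le2\eta$. Also $a\le2\nu+e$. The positive part is therefore at least
$$\tilde w\sum_{z\in\mathcal Z}\frac{\nu\,a^{1-}}{2\nu+e}\ge\frac{\tilde w}2\Big(a^{1-}(\mathcal Z)-\frac{e(\mathcal Z)}2\Big)\ge\frac{\tilde w}2(\tilde w-3\eta).$$
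So one iteration decreases $\tilde w$ by at least $\tilde w^2/2-3\eta$.

The map $q_t\mapsto\bar q_t=q_t(x,z)q_t(y|z)$ is $3$-Lipschitz in TV, as one sees by changing one factor at a time. Passing from $\tilde\pi$ to $\pi$ thus costs at most $10\zeta$. For every $\pi\in\Pi(p_0,p_1)$,
$$w(\Phi_{\{t_*\}}\pi)\le w(\pi)-\tfrac12w(\pi)^2+13\eta.\tag{9}$$

**Step 4: conclusion.** Applying (9) to the fixed point gives $w(\pi^*)\le6\sqrt\eta$. There is exactly one unperturbed coupling with $w=0$, and $\tilde\pi$ is at TV distance $2\tilde w$ from it. Hence
$$w(\pi)-6\sqrt\eta\le\mathrm{TV}(\pi,\pi^*)\le2w(\pi)+24\sqrt\eta.\tag{10}$$

The independent coupling has $w\ge1/4-\zeta$. For large $C_1$, (8) and (10) prove part 2.

On $\{t_*\}$, (9) shows that $w$ decreases by at least $w^2/4$ whenever $w\ge8\sqrt\eta$. It also shows that the region $w\le8\sqrt\eta$ is invariant. Thus $w(\pi_l)\le\max(4/l,8\sqrt\eta)$, and (10) gives the TV bound in part 1.

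Finally, suppose $\mathrm{KL}(\pi\|\pi^*)\ge\varepsilon$. Lemma B.1 gives $\mathrm{TV}(\pi,\pi^*)\ge e_0:=(\varepsilon/CD)^2$. For large $C_1$ we have $\sqrt\eta\le e_0/72$. Then $w(\pi)\ge e_0/3$ by (10), and (9) decreases $w$ by at least $e_0^2/20$.

With an error of at most $e_0^2/40$ per iteration, $w$ still decreases by at least $e_0^2/40$. This cannot continue indefinitely, which proves stability. ∎

### B.4 Proof of Theorem 3.4

Let $\mathcal H$ be the space of $h\in L^2(\pi^*)$ with $\mathbb E[h|X]=\mathbb E[h|Y]=0$. In $L^2(q^*)$, let $V_\tau$ be the space of sums of functions of consecutive pairs $(X_{n-1},X_n)$. Define
$$E_\tau(h)=\operatorname{dist}(h,V_\tau)^2,\qquad E_t=E_{\{t\}}.$$

**Lemma B.6.** *We have $\gamma_\tau=\min_{h\in\mathcal H,\ \|h\|=1}E_\tau(h)$. For every $h\in\mathcal H$,*
$$\max_{t\in\tau}E_t(h)\le E_\tau(h)\le CD\max_{t\in\tau}E_t(h).$$

*Proof.* Couplings near $\pi^*$ have the form $\pi^*(1+\epsilon h)$ with $h\in\mathcal H$. For such a coupling, $q=q^*(1+\epsilon h)$. Expanding the transition probabilities gives $\bar q=q^*(1+\epsilon Ph+O(\epsilon^2))$, where
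$$Ph=\mathbb E[h|X_0]+\sum_{n=1}^{N+1}\big(\mathbb E[h|X_{n-1},X_n]-\mathbb E[h|X_{n-1}]\big).$$
Since $q^*$ is Markov, the summands are orthogonal projections onto mutually orthogonal subspaces. These subspaces span $V_\tau$, so $P$ is the orthogonal projection onto $V_\tau$.

The derivative of $\Phi_\tau$ on $\mathcal H$ is $Th=\mathbb E[Ph|X,Y]$. It is symmetric and satisfies $\langle h,Th\rangle=\|Ph\|^2$. Thus $\|T\|=1-\min_{\|h\|=1}E_\tau(h)$.

The second-order expansion of KL shows that the limit superior defining the gap equals $\|T\|^2$. It also gives
$$\mathrm{KL}(q\|\bar q)=\tfrac12\epsilon^2E_\tau(h)+O(\epsilon^3).$$
The two inequalities follow from Lemmas B.1 and B.2 as $\epsilon\to0$. ∎

*Proof of Theorem 3.4.* By definition,
$$E_t(h)=\min_{f,g}\sum_{x,y,z}\pi^*(x,y)\,b_t(z|x,y)\big(h(x,y)-f(x,z)-g(z,y)\big)^2.$$
By Lemma B.3, each $t$ has an $s\in\tau$ with $E_t\le e^{CD\Delta(\tau)}E_s$. Lemma B.6 then gives $E_\sigma\le CDe^{CD\Delta(\tau)}E_\tau$. Minimize over $h$. ∎

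### B.5 Proof of Theorem 3.5

Let $W_t(z|x)=b_t(z|x,0)$, applied coordinatewise on $\mathbb S^B$. For a finite measure $\mu$ on $\mathbb S^B$, define
$$\mathcal E_t^\mu(f)=\min_g\sum_{x,z}\mu(x)W_t(z|x)\big(f(x)-g(z)\big)^2,\qquad\mathcal V^\mu(f)=\min_{a\in\mathbb R}\sum_x\mu(x)\big(f(x)-a\big)^2.$$
We have $\mathcal E_t^\mu\le\mathcal V^\mu$. As a minimum of nonnegative linear functionals, $\mathcal E_t^\mu$ is monotone, homogeneous and superadditive in $\mu$.

**Lemma B.7.** *Let $S\ge3$, $B\ge1$ and $t_*\in(0,1)$. There is a probability law $\mu$ on $\mathbb S^B$ such that:*

*(a) $\mathcal E_{t_*}^\mu(f)\ge c\,t_*B^{-4}\,\mathcal V^\mu(f)$ for all $f$.*

*(b) Some $f$ with $\mathcal V^\mu(f)>0$ satisfies $\mathcal E_t^\mu(f)\le CB^3e^{-cB(t_*-t)}\,\mathcal V^\mu(f)$ for all $t\le t_*$.*

The construction uses the order-$1/2$ center of a channel (Sibson, 1969) and a random-coding estimate in the style of Gallager (1965). Part (a) uses path and decomposition arguments (Diaconis & Stroock, 1991; Madras & Randall, 2002).

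*Proof.* Both claims are invariant under scaling $\mu$, so we need not normalize it.

**Step 1: a product component.** Let $Q$ be uniform on $\{1,\dots,S-1\}$. For one coordinate, define a probability law
$$P(z)=A^{-2}\Big(\mathbb E_{x\sim Q}\sqrt{W_{t_*}(z|x)}\Big)^2,$$
where $A>0$ is the normalizing constant. By (1), $P(z)\propto([z=0]+v_*)\,\omega(z)$, where
$$\omega(0)=u_*,\qquad\omega(z)=\Big(\frac{\sqrt{1+u_*}+(S-2)\sqrt{u_*}}{S-1}\Big)^2\quad(z\ne0).$$
Jensen's inequality gives $u_*<\omega(z)\le u_*+1/(S-1)$ for $z\ne0$. So Lemma B.4 applies with $a=u_*$ and gives a function $g$.

The law $\beta(x)\propto g(x)([x=0]+k)$ satisfies $\beta W_{t_*}=P$. It is symmetric and positive on the nonzero letters. Put $P_t=\beta W_t$ and
$$A_t=\sum_z\sqrt{P_t(z)W_t(z|x)},\qquad x\ne0.$$
By symmetry, $A_t$ does not depend on $x$. Averaging over $x\sim Q$ gives $A_{t_*}=A$. We claim that
$$A_t\le A\,e^{-c(t_*-t)}\qquad(0\le t\le t_*).\tag{11}$$

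Since $P_t(1)=P_t(2)$,
$$1-A_t\ge\tfrac14\Big(\sqrt{W_t(1|1)}-\sqrt{W_t(2|1)}\Big)^2=\frac v{4k}\big(\sqrt{1+u}-\sqrt u\big)^2\ge c(1-t).$$
The channel $W_{t_*}$ is $W_t$ followed by the transition from time $t$ to time $t_*$ of the bridge ending at $0$. From every letter, this transition outputs $0$ with probability at least
$$p=\frac{u(t_*-t)}{u(1-t)}\ge c\,\frac{t_*-t}{1-t}.$$
Concavity and data processing for the affinity give $A\ge p+(1-p)A_t$. Hence $A-A_t\ge c(t_*-t)$. Since $A\le1$, (11) follows.

**Step 2: a code.** From now on, $P$, $P_t$, $Q$ and $W_t$ denote products over $B$ coordinates. Set
$$\ell(x,z)=A^{-B}\sqrt{W_{t_*}(z|x)/P(z)}.$$
For every $z$, $\mathbb E_{x\sim Q}\,\ell(x,z)=1$. Thus $J(x,z)=Q(x)P(z)\ell(x,z)$ is a probability law, and $J(\ell<1/2)\le1/2$.

On the support of $J$, the value of $\ell$ depends only on the number of zeros in $z$ and the number of agreements between $x$ and $z$. So some value $\Lambda\ge1/2$ satisfies
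$$J(\ell=\Lambda)\ge\frac1{2(B+1)^2}.$$

Draw $M=\lceil\Lambda\rceil\le2\Lambda$ independent codewords from $Q$. Call $z$ *covered* if $\ell(x,z)=\Lambda$ for some codeword $x$. The probability $p_z=Q(\ell(\cdot,z)=\Lambda)$ is at most $1/\Lambda$, so $Mp_z\le2$. Hence $z$ is covered with probability at least $1-e^{-Mp_z}\ge Mp_z/3$.

Since $\mathbb E_{z\sim P}\,p_z=J(\ell=\Lambda)/\Lambda$, we can fix a code for which
$$P(\text{covered})\ge\rho_0:=\frac1{6(B+1)^2}.$$

Connect each codeword to $\mathbf 1$ by a path $x_0,\dots,x_B$, where $x_i$ has its first $i$ letters replaced by $1$. Let $\mu_H$ give mass $w=(\Lambda A^B)^{-2}$ to each of these $M(B+1)$ points, counted with multiplicity. Define
$$\mu_L=\beta^{\otimes B},\qquad\mu=\mu_L+\mu_H,\qquad O_t=\sum_z\min\big(\mu_LW_t(z),\mu_HW_t(z)\big).$$
If $x$ covers $z$, then $wW_{t_*}(z|x)=P(z)$. Therefore
$$O_{t_*}\ge\rho_0.\tag{12}$$
All path points have only nonzero letters. Using $\min(a,b)\le\sqrt{ab}$, subadditivity of the square root, and (11), we get
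$$O_t\le M(B+1)\sqrt w\,A_t^B\le2(B+1)\,e^{-cB(t_*-t)}\qquad(t\le t_*).\tag{13}$$

**Step 3: proof of (b).** Let $f=[\mu_H>\mu_L]$ and $g=[\mu_HW_t>\mu_LW_t]$. These are tests for the mixture component, with total errors $O_0$ and $O_t$. Data processing gives $O_0\le O_t$. Hence
$$\mathcal E_t^\mu(f)\le O_0+O_t\le2O_t.$$
By (12), both components have mass at least $\rho_0$.

If $O_0\le\rho_0/2$, each value of $f$ has $\mu$-mass at least $\rho_0/2$. Then $\mathcal V^\mu(f)\ge\rho_0/4$, so
$$\mathcal E_t^\mu(f)\le(8O_t/\rho_0)\,\mathcal V^\mu(f).$$
If $O_0>\rho_0/2$, then $8O_t/\rho_0>1$, and this inequality holds for any function of positive variance. In both cases, (13) proves (b).

**Step 4: proof of (a).** Fix $f$ and write $\mathcal E=\mathcal E_{t_*}^\mu(f)$. For one coordinate and every input letter, $W_{t_*}(0|x)\ge\kappa:=u_*/k\ge ct_*$.

For one coordinate, this common output component gives $\mathcal E_{t_*}^\beta\ge\kappa\mathcal V^\beta$. Equivalently, conditional expectation given the output has squared norm at most $1-\kappa$ on mean-zero functions. The same bound holds for tensor products (Witsenhausen, 1975). Therefore
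$$\mathcal V^{\mu_L}(f)\le\mathcal E/\kappa.\tag{14}$$

If $x,x'$ differ in at most one coordinate, their output laws overlap by at least $\kappa$. The measure $\frac w2(\mathsf e_x+\mathsf e_{x'})$ therefore has $\mathcal E_{t_*}$-form at least $\frac{w\kappa}4(f(x)-f(x'))^2$. The sum of these measures over all path edges is at most $\mu_H$. Superadditivity and Cauchy–Schwarz along each path give
$$\sum_x\mu_H(x)\big(f(x)-f(\mathbf 1)\big)^2\le4B(B+1)\,\mathcal E/\kappa.\tag{15}$$

Let $m$ be the $\mu_L$-mean of $f$, and let $g$ attain the minimum defining $\mathcal E$. Then
$$O_{t_*}\big(m-f(\mathbf 1)\big)^2\le2\sum_z\mu_LW_{t_*}(z)\big(m-g(z)\big)^2+2\sum_z\mu_HW_{t_*}(z)\big(g(z)-f(\mathbf 1)\big)^2.$$
Expand each measure as a sum over $x$ and insert $f(x)$ into each square. By (14) and (15), the right side is at most $CB^2\mathcal E/\kappa$. By (12), $(m-f(\mathbf 1))^2\le CB^4\mathcal E/\kappa$. Together with (14) and (15), this yields
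$$\mathcal V^\mu(f)\le\sum_x\mu(x)\big(f(x)-f(\mathbf 1)\big)^2\le CB^4\mathcal E/\kappa.\qquad∎$$

*Proof of Theorem 3.5.* Let $t_*$ be the midpoint of a longest interval of $\tau$. Then $|t-t_*|\ge\Delta(\tau)/2$ for all $t\in\tau$, and $t_*(1-t_*)\ge1/(4D)$.

Split the coordinates into blocks of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. Apply Lemma B.7 to the first block at time $t_*$, and to the second at time $1-t_*$. Call the resulting laws $\mu$ and $\mu'$, and set
$$p_0=\mu\otimes\mathsf e_{\mathbf 0},\qquad p_1=\mathsf e_{\mathbf 0}\otimes\mu'.$$
On the product of these supports, $K_1$ is a function of the source times a function of the target. Hence $\pi^*$ is the independent coupling, and $\mathcal H=L_0^2(\mu)\otimes L_0^2(\mu')$, where the subscript means mean zero.

The first block of $Z_t$ observes the source through $W_t$. The second block independently observes the target through $W_{1-t}$. Given $Z_t$, the residual defining $E_t(h)$ is obtained by centering $h$ in each endpoint separately.

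Let $0\preceq M_t,M_t'\preceq I$ be the operators on $L_0^2(\mu)$ and $L_0^2(\mu')$ with quadratic forms $\mathcal E_t^\mu$ and $\mathcal E_t^{\mu'}$. The preceding observation gives
$$E_t(h)=\big\langle h,(M_t\otimes M_{1-t}')h\big\rangle.$$
By Lemmas B.6 and B.7(a),
$$\gamma_{\{t_*\}}\ge c\,t_*(1-t_*)D^{-8}\ge cD^{-9}.$$

Now take the two functions from Lemma B.7(b), centered and normalized, and let $h$ be their tensor product. Apply that lemma to the first factor if $t<t_*$, and to the second if $t>t_*$. The other factor contributes at most one, so
$$E_t(h)\le CD^3e^{-cD|t-t_*|}.$$
Lemma B.6 gives $\gamma_\tau\le CD^4e^{-cD\Delta(\tau)}$. ∎

### B.6 Proof of Corollary 3.6

Theorems 3.1 and 3.4 give the two sufficiency statements.

Suppose $D\delta(\tau_D)^2/\log D$ tends to infinity along a subsequence. Apply Theorem 3.3 with $\varepsilon=1/20$. For large $D$, the grid $\{t_*\}$ is $(\varepsilon,D^{-5})$-stable. By Pinsker's inequality, the iterates on $\tau_D$ have $\mathrm{KL}\ge2/25>\varepsilon$ for superpolynomially many iterations. So accuracy is not preserved.

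If $D\Delta(\tau_D)/\log D$ is unbounded, Theorem 3.5 shows in the same way that the rate is not preserved.

Finally, every grid has $\delta\ge\pi/(2(N+1))$ and $\Delta\ge1/(N+1)$. The cosine grid attains the first bound and has $\Delta\asymp1/N$. The uniform grid attains the second bound and has $\delta=\arcsin\big((N+1)^{-1/2}\big)$. Both have mesh at most $1/2$ for every $N\ge1$. Substituting these values gives Table 1. ∎
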